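\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\MA}{\mathrm{M}}
\newcommand{\gph}{\mathrm{gph}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\Box$\bigskip}

\begin{document}

\begin{center}
{\LARGE A Rademacher Theorem for Moving Convex Sets\\[4pt] along Semimartingales, and its Converse}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
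\end{center}

\bigskip

\noindent\textbf{Abstract.} We determine where a Lipschitz set-valued map of one real variable, with closed convex values in a Euclidean space, has to be differentiable. Along any semimartingale, however degenerate, such a map is almost surely differentiable at almost every time at which the process lies in the moving set. For maps whose values are convex bodies, with boundary points described by their projection on a hyperplane, we prove the converse. A compact subset of space-time can consist of points of nondifferentiability exactly when no continuous martingale spends positive time in it. The Rademacher theorem holds for a finite measure exactly when that measure is absolutely continuous with respect to the occupation measure of a continuous martingale.

\vspace{0.5cm}

\noindent\textit{AMS Subject Classification}: 49J53, 26B05, 60G44, 52A20, 35J96.

\section{Introduction}

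The Rademacher theorem says that the points where a Lipschitz function is not differentiable form a Lebesgue null set. On the real line this is the whole truth: each null set consists of points of nondifferentiability of some Lipschitz function \cite{Z}. Our aim is to obtain a theorem together with its converse for set-valued maps with convex values.

Following Daniilidis and Quincampoix \cite{DQ}, we call $F:\R^d\rightrightarrows\R^\ell$ \textit{differentiable} at a point of its graph when the tangent cone to the graph at that point is convex, so that the graphical derivative $DF$ is a convex process. They proved two theorems. If the values are simplices with Lipschitz vertices, then for almost every $x$ the map is differentiable at \textit{every} $y\in F(x)$. If the values are strictly convex bodies and $F$ is isotropically Lipschitz, the same holds at \textit{almost every} $y\in\partial F(x)$, for the surface measure. This leaves open what the exceptional sets really are. The question matters already for $d=1$, the setting of viability tubes and sweeping processes. There one wants to differentiate $F$ along trajectories, and these usually occupy a set of zero surface measure.

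For $d=1$ the answer turns out to be probabilistic. Let $F:\R\rightrightarrows\R^\ell$ be locally Lipschitz with nonempty closed convex values, and let $Y$ be any semimartingale in $\R^\ell$. We show (Theorem~\ref{thm:A}) that almost surely, for almost every $t$ with $Y_t\in F(t)$, there is a vector $v$ such that
\[
DF(t,Y_t)(u)=uv+T_{F(t)}(Y_t),\qquad u\in\R .
\]
The process may jump, its law may be singular, and it may stay on edges of $F(t)$. Its paths cannot be used to compute the derivative: in time $h$ they may move by $\sqrt h$, whereas the tangent cone is read at scale $h$.

The converse says that semimartingales account for all the differentiability that can be guaranteed. Describe the boundary of a moving convex body in $\R^m\times\R$ by coordinates $(t,\xi)\in\R\times\R^m$. A compact set of such coordinates consists of points of nondifferentiability of some Lipschitz $F$ if and only if no continuous martingale spends positive time in it (Theorem~\ref{thm:B}). For a finite measure $\mu$, all these maps are differentiable $\mu$-almost everywhere if and only if $\mu$ is absolutely continuous with respect to the occupation measure of a continuous martingale (Theorem~\ref{thm:C}).

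Let us place these statements among earlier results. For single-valued Lipschitz functions of several variables, Alberti and Marchese \cite{AM} showed that differentiability with respect to a measure is governed by its decompositions into Lipschitz curves, and De Philippis and Rindler \cite{DR} obtained the converse of the Rademacher theorem for measures. In our problem Lipschitz curves are not enough (Example~\ref{ex:riesz}). On the probabilistic side, Lowther \cite{L} studied nonsmooth functions $f(t,X_t)$ of a real semimartingale, and Grinberg \cite{G} convex functions of a vector one. Their differentiability statements concern the space variable, while the difficulty here lies in the time variable. The kind of convergence that we obtain for difference quotients goes back to Rockafellar \cite{R}.

The link between convex sets and martingales is the Monge--Amp\`ere measure, and we borrow several ideas around it. Lemma~\ref{lem:cover} adapts the engulfing property of Macbeath regions \cite{ELR}; covering theorems for sections under a doubling condition are in \cite{CG}. The use of convex functions that are monotone in time to bound occupation times is due to Krylov \cite{K}, whose estimates carry the determinant of the diffusion matrix as a weight. Our counterexamples are assembled from such functions in the way width functions are used in \cite{ACP,AM}. In one space dimension, the passage from convex potentials to martingales is a theorem of Kellerer \cite{Ke}.

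The plan is the following. Section~\ref{sec:2} collects notation and standard facts. In Section~\ref{sec:3}, where $d$ is arbitrary, we prove that a Lipschitz family of convex functions is differentiable, in a suitable sense, almost everywhere for the curvature measure of \textit{any other} such family. Section~\ref{sec:4} shows that for $d=1$ curvature measures and semimartingales have the same null sets. The main theorems and two examples are in Section~\ref{sec:5}.

\section{Preliminaries}\label{sec:2}

We write $\B$ for the closed unit ball, $B_r(x)=x+r\B$, and $\Leb_m$ for the Lebesgue measure on $\R^m$. A map $F:\R^d\rightrightarrows\R^\ell$ is \textit{Lipschitz} if $F(x)\subset F(x')+k|x-x'|\B$ for some $k$ and all $x,x'$, and \textit{locally Lipschitz} if this holds near each point of $\R^d$. The tangent cone $T_K(z)$ consists of the limits of $(z_n-z)/h_n$ with $z_n\in K$ and $h_n\searrow0$. The graph of $DF(x,y)$ is $T_{\gph F}(x,y)$. For a locally Lipschitz map, $DF(x,y)(u)$ is the upper Painlev\'e--Kuratowski limit of $(F(x+hu)-y)/h$ as $h\searrow0$ \cite[Lemma~3.2]{DQ}.

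\medskip
Let $\CC_d$ be the class of Lipschitz functions $g:\R^d\times\R^m\to\R$ such that $g_x:=g(x,\cdot)$ is convex for each $x$. For an $L$-Lipschitz $g\in\CC_d$ we put
\begin{equation}\label{eq:sigma}
\sigma(x,p):=g_x^*(p)=\sup_{\xi\in\R^m}\{\langle p,\xi\rangle-g(x,\xi)\}.
\end{equation}
The convex set $\Omega:=\{p:\sigma(x,p)<\infty\}\subset L\B$ is independent of $x$, and $\sigma(\cdot,p)$ is $L$-Lipschitz for $p\in\Omega$.

The Monge--Amp\`ere measure of a convex function $f:\R^m\to\R$ is the Borel measure $\MA f(A):=\Leb_m(\partial f(A))$. We use three classical properties (see \cite[Chapter~2]{F}). It has density $\det D^2f$ when $f$ is smooth. One has $\MA(f_1+f_2)\ge \MA f_1$. Finally, if $f_n\to f$ locally uniformly, then $\MA f_n\to \MA f$ against compactly supported continuous functions. The \textit{curvature measure} of $g\in\CC_d$ is the Borel measure
\[
\kappa_g(E):=\int_{\R^d}\MA g_x(E_x)\,dx,\qquad E_x:=\{\xi:(x,\xi)\in E\}.
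\]

\medskip
Semimartingales are c\`adl\`ag, indexed by $[0,\infty)$, and defined on arbitrary filtered probability spaces satisfying the usual conditions; our reference is \cite{P}. The \textit{occupation measure} of a process $X$ in $\R^m$ is the Radon measure
\[
\nu_X(E):=\mathbb{E}\int_0^\infty \mathbf 1_E(t,X_t)\,dt .
\]
For $j\ge1$, let $\mathcal M_j$ be the set of laws of continuous martingales $X$ in $\R^m$ such that $|X_0|\le j$ and $t\mapsto\sum_i\langle X^i\rangle_t$ is $j$-Lipschitz. The last condition means that $|X_t|^2-jt$ is a supermartingale. Hence $\mathcal M_j$ is convex. It is also weakly compact: the bound $\mathbb E|X_t-X_s|^4\le C j^2|t-s|^2$ gives tightness, and also the uniform integrability needed to pass to the limit in the defining conditions. We say that $X$ has \textit{bounded volatility} if its law lies in some $\mathcal M_j$.

We shall need the following decomposition \cite[Theorem~9.4.4]{Ru}.

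\medskip
(\textit{Glicksberg--K\"onig--Seever theorem}) Let $\mathcal P$ be a nonempty, convex, weak$^*$ compact set of probability measures on a compact metric space. Any finite measure on that space is the sum of a measure absolutely continuous with respect to one member of $\mathcal P$ and a measure carried by a Borel set that is null for all members of $\mathcal P$.

\section{Differentiability with respect to curvature measures}\label{sec:3}

A corner of a convex function may travel as the parameter changes, so partial derivatives in $x$ cannot be expected there. The next notion allows for this.

\begin{definition}[splitting]
A function $g\in\CC_d$ \textit{splits} at $(x,\xi)$ if there are $c\in\R^d$ and a linear map $A:\R^d\to\R^m$ such that, for all $(u,\eta)$,
\begin{equation}\label{eq:split}
\lim_{h\searrow0}\frac{g(x+hu,\xi+h\eta)-g(x,\xi)}{h}=\langle c,u\rangle+g_x'(\xi;\eta-Au).
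\end{equation}
Here $g_x'(\xi;\cdot)$ is the directional derivative of the convex function $g_x$. We denote by $N(g)$ the set of points where $g$ does not split.
\end{definition}

The set $N(g)$ is Borel. Indeed, the limits in \eqref{eq:split} exist on a Borel set, where they define a Borel map into the continuous functions on the unit ball. The functions $\langle c,u\rangle+k(\eta-Au)$ with $k$ sublinear form a $\sigma$-compact subset of that space.

\begin{definition}[singular set]
Let $F:\R^d\rightrightarrows\R^m\times\R$ have compact convex values. Its \textit{singular set} $\Sigma(F)$ consists of the points $(x,\xi)\in\R^d\times\R^m$ such that the line $\{\xi\}\times\R$ meets $\mathrm{int}\,F(x)$ and contains a point $y\in F(x)$ with $F$ not differentiable at $(x,y)$.
\end{definition}

Every boundary point of a convex body lies on a line meeting its interior, so these coordinates reach all boundary points as the vertical direction varies.

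\begin{lemma}[from functions to set-valued maps]\label{lem:transfer}
Let $F:\R^d\rightrightarrows\R^\ell$ be Lipschitz with nonempty closed convex values.

\smallskip\noindent$\mathrm{(i)}$ If the function $g(x,y)=\dist(y,F(x))$, which belongs to $\CC_d$ with $m=\ell$, splits at $(x,y)\in\gph F$, then for some linear map $A$ and every $u\in\R^d$
\[
\lim_{h\searrow0}\frac{F(x+hu)-y}{h}=Au+T_{F(x)}(y)
\]
in the Painlev\'e--Kuratowski sense. In particular $F$ is differentiable at $(x,y)$.

\smallskip\noindent$\mathrm{(ii)}$ If $\ell=m+1$ and the values are compact, then $\Sigma(F)$ is covered by countably many sets $N(g)$ with $g\in\CC_d$.
\end{lemma}

\pf (i) We have $g_x'(y;\cdot)=\dist(\cdot,T_{F(x)}(y))$. Since $g\ge0=g(x,y)$, the choice $\eta=Au$ in \eqref{eq:split} gives $c=0$. Thus the distance functions of the sets $(F(x+hu)-y)/h$ converge pointwise to that of $Au+T_{F(x)}(y)$, which is the assertion.

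(ii) For $K\in\mathbb N$ the function
\[
g^K(x,\xi):=\min\{s+K|\xi-\eta|:(\eta,s)\in F(x)\}
\]
belongs to $\CC_d$. Suppose that $(\xi_0,s_0)\in\mathrm{int}\,F(x_0)$. Comparing support functions, we find $r>0$ such that $B_{2r}(\xi_0)\times[s_0-r,s_0+r]\subset F(x)$ for $x$ near $x_0$. In particular $F$ is differentiable at the interior points of its values, and only the two ends of the vertical chord above $\xi_0$ have to be examined.

The convex functions $\lambda_x(\xi)=\inf\{s:(\xi,s)\in F(x)\}$ are uniformly bounded on $B_{2r}(\xi_0)$ for $x$ near $x_0$. Their subgradients on $B_r(\xi_0)$ are therefore bounded by some $K\in\mathbb N$, and $\lambda_x=g^K_x$ there. So $\gph F$ agrees with the epigraph of $g^K$ near the lower end of the chord. If $g^K$ splits at $(x_0,\xi_0)$, the tangent cone at this end is the epigraph of the sublinear function \eqref{eq:split}, hence convex. The upper end is treated by changing $s$ into $-s$.
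\epf

Our main tool is a covering lemma that requires no regularity of the convex function. Let $\sigma:\R^m\to\R\cup\{+\infty\}$ be convex and lower semicontinuous, with a bounded domain of nonempty interior. A \textit{section of height} $r>0$ is a set $S=\{b\le r\}$, where $b$ differs from $\sigma$ by an affine function and $\min b=0$. It is compact and convex, with nonempty interior.

\begin{lemma}[covering by sections]\label{lem:cover}
For $\theta\in(0,1)$ there is $C=C(m,\theta)$ with the following property. For every measurable $O\subset\R^m$, the union of all sections $S$ of height at most $1$ with $\Leb_m(S\cap O)\ge\theta\Leb_m(S)$ has outer measure at most $C\Leb_m(O)$.
\end{lemma}

\pf If $z$ is the centroid of $S$, then $z-S\subset m(S-z)$ \cite[\S34]{BF}, so $S-S\subset(m+1)(S-z)$. Put $\lambda=\theta/(2m)$ and $\alpha=\lambda/(m+1)$, and define the core $S^\circ=z+(1-\lambda)(S-z)$. Since $\Leb_m(S\setminus S^\circ)\le m\lambda\Leb_m(S)$, the sections under consideration satisfy
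\begin{equation}\label{eq:core}
S^\circ+\alpha(S-S)\subset S,\qquad \Leb_m(S^\circ\cap O)\ge\tfrac\theta2\,\Leb_m(S).
\end{equation}

\textit{Claim.} If $S,S_1$ have heights $r$ and $r_1\le2r$ and their cores have a common point $y$, then $S_1-S_1\subset4\alpha^{-2}(S-S)$.

\smallskip
The function $\Delta(\eta)=\sigma(y+\eta)+\sigma(y-\eta)-2\sigma(y)$ is convex, vanishes at $0$, and is unchanged when an affine function is added to $\sigma$. Write $S=\{b\le r\}$ and choose $p$ with $b(p)=0$. By \eqref{eq:core}, $y+\alpha(y-p)\in S$, whence $b(y)\le r/(1+\alpha)$. If $\eta\notin S-S$, then $y\pm\eta\notin S$, and so
\[
\Delta(\eta)>2r-\frac{2r}{1+\alpha}\ge\alpha r .
\]
If $\eta\in S_1-S_1$, then $y\pm\alpha\eta\in S_1$, so $\Delta(\alpha\eta)\le2r_1\le4r$ and $\Delta(\alpha^2\eta/4)\le\alpha r$. Therefore $\alpha^2\eta/4\in S-S$, as claimed.

\smallskip
In the situation of the claim, $S_1\subset z+\beta(S-z)$ with $\beta=1+4(m+1)\alpha^{-2}$. Now, for $n=0,1,\dots$ in turn, select among our sections with height in $(2^{-n-1},2^{-n}]$ a maximal family whose cores are disjoint from each other and from the cores already selected. The selected sections form a countable family, and their $\beta$-dilates cover the union in the statement. By \eqref{eq:core}, the total measure of these dilates is at most $2\beta^m\theta^{-1}\Leb_m(O)$.
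\epf

The next proof shows that Danskin's formula for the derivative of a maximum \cite{D} remains true at almost every slope, although the derivatives of the functions being maximized are merely measurable.

\begin{proposition}[splitting at almost every slope]\label{prop:own}
For every $g\in\CC_d$ one has $\kappa_g(N(g))=0$.
\end{proposition}

\pf Let $L>0$, $\sigma$ and $\Omega$ be as in \eqref{eq:sigma}. We may assume that $\Omega$ has interior, since otherwise $\kappa_g=0$. By the theorems of Rademacher and Fubini, for almost every $x$ the set
\[
D:=\{q\in\Omega:\ w(q):=\nabla_x\sigma(x,q)\text{ exists}\}
\]
has full measure in $\Omega$. Fix such an $x$. Call a compact set $G\subset D$ \textit{uniform} if $w|_G$ is continuous and
\[
\sup_{q\in G}|\sigma(x+u,q)-\sigma(x,q)-\langle w(q),u\rangle|=o(|u|)\quad\text{as }u\to0 .
\]
By the theorems of Egorov and Lusin there are uniform sets with $\Leb_m(\Omega\setminus G)$ arbitrarily small. Apply Lemma~\ref{lem:cover} to $\sigma(x,\cdot)$ and $O=\Omega\setminus G$, for each rational $\theta$. Since the constant does not depend on $G$, almost every $p\in\Omega$ has the following property:

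\begin{quote}
$(*)$ For each $\delta\in(0,1)$ there is a uniform set $G$ that meets $q+\delta(S-q)$ whenever $S$ is a section of height at most $1$ containing $p$ and $q$.
\end{quote}

\noindent Indeed, $q+\delta(S-q)$ is a subset of $S$ of measure $\delta^m\Leb_m(S)$. By the definition of $\kappa_g$, it suffices to show that $g$ splits at $(x,\xi)$ whenever $P:=\partial g_x(\xi)$ contains a point $p$ satisfying $(*)$. Set
\[
b(q):=\sigma(x,q)-\langle q,\xi\rangle+g(x,\xi),\qquad S_r:=\{b\le r\}.
\]
Then $b\ge0$ and $\{b=0\}=P$, so each $S_r$ is a section containing $p$. If $G$ is uniform, $q_n\in G\cap S_{r_n}$ and $r_n\to0$, then all cluster points of $(q_n)$ lie in $G\cap P$.

\smallskip
\textit{Step 1: $P\cap D$ is dense in $P$.} Let $q\in P$ and $\delta\in(0,1)$. By $(*)$, for every $r\le1$ the set $G\cap S_r$ has a point within distance $2L\delta$ of $q$. Letting $r\to0$, we obtain such a point in $G\cap P$.

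\smallskip
\textit{Step 2: $w$ is affine on $P\cap D$.} As $\sigma(x,\cdot)$ is affine on $P$, the bounded function
\[
\omega_u(q):=\limsup_{h\searrow0}\frac{\sigma(x+hu,q)-\sigma(x,q)}h
\]
is convex on $P$. The sum $\omega_u+\omega_{-u}$ vanishes on $P\cap D$, hence on the relative interior of $P$. So on this relative interior $\omega_u$ equals an affine function $a_u$, and $\omega_{-u}=-a_u$. By convexity, $\omega_u\ge a_u$ and $\omega_{-u}\ge-a_u$ on all of $P$. Thus $\langle w(q),u\rangle=a_u(q)$ on $P\cap D$. Letting $u$ run through a basis, we find $c$ and $A$ such that $w(q)=A^*q-c$ on $P\cap D$.

\smallskip
\textit{Step 3: the difference quotients.} Fix $(u,\eta)\ne0$ and put $M=L(|u|+|\eta|)$. By Steps 1 and 2,
\[
\Psi:=\sup_{q\in P\cap D}\{\langle q,\eta\rangle-\langle w(q),u\rangle\}=\langle c,u\rangle+g_x'(\xi;\eta-Au).
\]
By Fenchel duality, the quotient in \eqref{eq:split} is the maximum over $\Omega$ of the concave function
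\begin{align*}
\Phi_h(q)&:=\frac{\langle q,\xi+h\eta\rangle-\sigma(x+hu,q)-g(x,\xi)}{h}\\
&\phantom{:}=\langle q,\eta\rangle-\frac{\sigma(x+hu,q)-\sigma(x,q)}h-\frac{b(q)}h .
\end{align*}
Testing with $q\in P\cap D$ gives $\liminf_{h\searrow0}\max\Phi_h\ge\Psi$.

For the opposite bound, note that $|\Phi_h+b/h|\le M$ on $\Omega$. A maximizer $q_h$ has $\Phi_h(q_h)\ge\Phi_h(p)\ge-M$, so it lies in $S:=S_{2Mh}$. On $S$ we have $-3M\le\Phi_h\le M$. Given $\delta\in(0,1)$, concavity yields $\Phi_h\ge\max\Phi_h-4M\delta$ on $q_h+\delta(S-q_h)$. For small $h$, this set contains a point $q_h'$ of the uniform set $G$ provided by $(*)$. Since $b\ge0$,
\[
\max\Phi_h\le\langle q_h',\eta\rangle-\langle w(q_h'),u\rangle+4M\delta+o(1).
\]
The cluster points of $q_h'$ lie in $G\cap P$, and $w|_G$ is continuous. Hence $\limsup_{h\searrow0}\max\Phi_h\le\Psi+4M\delta$, and \eqref{eq:split} follows as $\delta\to0$.
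\epf

We can now make the measure independent of the function being differentiated.

\begin{theorem}[Rademacher theorem for curvature measures]\label{thm:curv}
For all $f,g\in\CC_d$ one has $\kappa_f(N(g))=0$.
\end{theorem}

\pf Since $\kappa_f\le\kappa_{f+g}$, Proposition~\ref{prop:own} shows that both $f+g$ and $f$ split at $\kappa_f$-almost every $(x,\xi)$. Fix such a point, with data $(c,A)$ for $f+g$ and $(c_1,A_1)$ for $f$. Write $k_f=f_x'(\xi;\cdot)$ and $k_g=g_x'(\xi;\cdot)$. Fix $u$ and put $v=(A-A_1)u$. By subtraction, the directional derivative of $g$ in the direction $(u,Au+\eta)$ exists and equals
\[
\Gamma(\eta)=\langle c-c_1,u\rangle+k_g(\eta)+k_f(\eta)-k_f(\eta+v).
\]
The function $\Gamma$ is convex, being a limit of convex functions. The sum of the two convex functions $\Gamma$ and $k_f(\cdot+v)$ is affine on each ray issuing from $0$, so the same is true of each of them. Thus $s\mapsto k_f((1-s)v)$ is affine on $[0,\infty)$, which means that $k_f(-v)=-k_f(v)$. Subadditivity now gives $k_f(\eta+v)=k_f(\eta)+k_f(v)$, and
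\[
\Gamma(\eta)=\langle c-c_1,u\rangle-k_f((A-A_1)u)+k_g(\eta).
\]
The function $u\mapsto k_f((A-A_1)u)$ is sublinear and odd, hence linear. So $g$ splits at $(x,\xi)$.
\epf

\section{Negligible sets and semimartingales}\label{sec:4}

From now on $d=1$, and the parameter is denoted by $t$.

\begin{definition}[negligible set]
A Borel set $E\subset\R\times\R^m$ is \textit{negligible} if $\kappa_g(E)=0$ for every $g\in\CC_1$.
\end{definition}

This notion is invariant under translation and reversal of time. By Theorem~\ref{thm:curv}, every set $N(g)$ is negligible. We first show that a very small convex function can move at unit speed near a compact negligible set.

\begin{lemma}[small functions with unit speed]\label{lem:width}
Let $E$ be compact and negligible, $\varepsilon>0$ and $s\in\{-1,1\}$. There is a smooth $\varphi\in\CC_1$ such that
\[
0\le s\,\partial_t\varphi\le1,\quad s\,\partial_t\varphi=1\text{ near }E,\quad|\nabla_\xi\varphi|\le\varepsilon,\quad|\varphi(t,\xi)|\le\varepsilon(1+|\xi|).
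\]
\end{lemma}

\pf After reversing and translating time, we may assume that $s=-1$ and $E\subset(0,T)\times\R^m$. For $n\ge1$ put $\tau=T/n$, $t_j=j\tau$ and
\[
K_j=\{\xi:\dist((t_j,\xi),E)\le2\tau\}.
\]
Let $f_0=\varepsilon|\cdot|$, and for $0\le j<n$ let $f_{j+1}$ be the largest convex minorant of $f_j-\tau\mathbf 1_{K_j}$. Then
\begin{equation}\label{eq:step}
f_j-\tau\le f_{j+1}\le f_j,\qquad f_{j+1}=f_j-\tau\ \text{ on }K_j .
\end{equation}
Each $f_j$ is convex and at bounded distance from $f_0$. So it is $\varepsilon$-Lipschitz, and $f_j^*$ is finite on $\varepsilon\B$, where $f_0^*=0$. A function and its largest convex minorant have the same conjugate, whence
\[
f_{j+1}^*(p)=\max\Bigl\{f_j^*(p),\ \max_{\xi\in K_j}\bigl(\langle p,\xi\rangle-f_{j+1}(\xi)\bigr)\Bigr\}.
\]
If $f_{j+1}^*(p)>f_j^*(p)$, it follows that $p\in\partial f_{j+1}(K_j)$. Together with \eqref{eq:step}, this gives
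\begin{equation}\label{eq:dual}
0\le f_n^*(p)\le\tau\sum_{j<n}\mathbf 1_{\partial f_{j+1}(K_j)}(p)=\int_0^T\chi_n(t,p)\,dt,\qquad p\in\varepsilon\B,
\end{equation}
where $\chi_n(t,\cdot)$ is the indicator function of $\partial f_{j+1}(K_j)$ for $t\in[t_j,t_{j+1})$.

Let $g^n\in\CC_1$ equal $f_j$ at time $t_j$, be affine in $t$ on each $[t_j,t_{j+1}]$, and be constant in $t$ before $0$ and after $T$. These functions are equi-Lipschitz and vanish at the origin. Along a subsequence they converge locally uniformly to some $g\in\CC_1$. If $\chi_n(t,p)=1$ for infinitely many $n$ in this subsequence, then passing to the limit in the subgradient inequality gives $p\in\partial g_t(E_t)$. Fatou's lemma and \eqref{eq:dual} yield
\[
\limsup_n\int_{\varepsilon\B}f_n^*(p)\,dp\le\kappa_g(E)=0 .
\]
By Jensen's inequality, $-\inf f_n=f_n^*(0)\to0$. For some large $n$ we thus have $-\varepsilon\le g^n\le\varepsilon|\xi|$. By \eqref{eq:step}, $-1\le\partial_tg^n\le0$, and $\partial_tg^n=-1$ on the $\tau$-neighbourhood of $E$. A mollification of $g^n$ with radius less than $\min\{\tau/2,1\}$ has the required properties.
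\epf

\begin{proposition}[semimartingales avoid negligible sets]\label{prop:avoid}
If $E$ is negligible, then $\nu_X(E)=0$ for every semimartingale $X$ in $\R^m$.
\end{proposition}

\pf By inner regularity we may assume that $E$ is compact. Let $\varphi_n$ be given by Lemma~\ref{lem:width} with $s=1$ and $\varepsilon=1/n$. In It\^o's formula for $\varphi_n(t,X_t)$, the second order term and the sum over jumps are nonnegative, by convexity. Hence, for each $T>0$,
\[
\int_0^T\mathbf 1_E(t,X_t)\,dt\le\frac{2+|X_0|+|X_T|}n-\int_0^T\nabla_\xi\varphi_n(t,X_{t-})\cdot dX_t .
\]
The integrands on the right tend to $0$ uniformly, so the stochastic integrals tend to $0$ in probability. The left-hand side therefore vanishes almost surely.
\epf

In the other direction, curvature measures are themselves transported by martingales.

\begin{proposition}[martingales from curvature]\label{prop:mart}
If a compact set $E\subset[0,\infty)\times\R^m$ is not negligible, then $\nu_X(E)>0$ for some continuous martingale $X$ of bounded volatility.
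\end{proposition}

\pf Take an $L$-Lipschitz $g\in\CC_1$ with $\kappa_g(E)>0$, and $r$ such that $|\xi|<r$ on $E$. Choose $R>2(L+r)$, let $\Lambda=R\mathbb Z^m$, and set
\begin{align*}
H(t,\xi)&:=\tfrac12|\xi|^2+\tfrac12\max_{k\in\Lambda}\bigl\{g(t,\xi-k)-\tfrac12|\xi-k|^2\bigr\}\\
&\phantom{:}=\tfrac14|\xi|^2+\tfrac12\max_{k\in\Lambda}\bigl\{g(t,\xi-k)+\langle k,\xi\rangle-\tfrac12|k|^2\bigr\}.
\end{align*}
Then $H$ is $(L/2)$-Lipschitz in $t$, the function $H-\frac12|\xi|^2$ is $\Lambda$-periodic in $\xi$, and $H-\frac14|\xi|^2$ is convex in $\xi$. For $|\xi|<r$ the maximum is attained at $k=0$. So $\MA H_t\ge2^{-m}\MA g_t$ on that ball.

Let $H^n\to H$ be mollifications with even kernels, and define
\[
\rho:=\det D_\xi^2H^n,\qquad a:=2(L+\partial_tH^n)\,(D_\xi^2H^n)^{-1}.
\]
These are smooth and periodic in $\xi$, with $\rho>0$ and $0<a\le6L\,\mathrm{Id}$. The map $\nabla_\xi H^n(t,\cdot)$ is a diffeomorphism commuting with the translations of $\Lambda$, so $R^{-m}\rho(t,\cdot)$ is a probability density on $\R^m/\Lambda$. The cofactor matrix $(U_{ij})$ of $D^2_\xi H^n$ has divergence-free rows and columns. Consequently
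\[
\partial_t\rho=\sum_{i,j}U_{ij}\,\partial_{ij}\partial_tH^n=\sum_{i,j}\partial_{ij}\bigl((L+\partial_tH^n)U_{ij}\bigr)=\frac12\sum_{i,j}\partial_{ij}(a_{ij}\rho).
\]
This is the Fokker--Planck equation of $dX^n_t=a^{1/2}(t,X^n_t)\,dW_t$, where $W$ is a Brownian motion. Give $X_0^n$ the density $R^{-m}\rho(0,\cdot)$ on $[0,R)^m$. By uniqueness for smooth parabolic equations on the torus, $X_t^n$ modulo $\Lambda$ has density $R^{-m}\rho(t,\cdot)$. In other words,
\[
\mathbb E\sum_{k\in\Lambda}\psi(X^n_t-k)=R^{-m}\int\psi\,d\MA H^n_t,\qquad\psi\in C_c(\R^m),\ t\ge0.
\]
The laws of the $X^n$ lie in a single $\mathcal M_j$. A subsequence converges to the law of a martingale $X$ of bounded volatility, and the last identity passes to the limit. Therefore
\[
\sum_{k\in\Lambda}\nu_{X-k}(E)=R^{-m}\int_0^\infty \MA H_t(E_t)\,dt\ge(2R)^{-m}\kappa_g(E)>0,
\]
and one of the martingales $X-k$ has the required property.
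\epf

\section{The Rademacher theorem along semimartingales and its converse}\label{sec:5}

The direct theorem is now at hand.

\begin{theorem}[Rademacher theorem along semimartingales]\label{thm:A}
$\mathrm{(i)}$ Let $g\in\CC_1$ and let $X$ be a semimartingale in $\R^m$. Almost surely, $g$ splits at $(t,X_t)$ for almost every $t\ge0$.

\smallskip\noindent$\mathrm{(ii)}$ Let $F:\R\rightrightarrows\R^\ell$ be locally Lipschitz with nonempty closed convex values, and let $Y$ be a semimartingale in $\R^\ell$. Almost surely, for almost every $t\ge0$ such that $Y_t\in F(t)$, the map $F$ is differentiable at $(t,Y_t)$, and for some $v\in\R^\ell$
\[
DF(t,Y_t)(u)=\lim_{h\searrow0}\frac{F(t+hu)-Y_t}h=uv+T_{F(t)}(Y_t),\qquad u\in\R .
\]
\end{theorem}

\pf By Theorem~\ref{thm:curv} and Proposition~\ref{prop:avoid}, $\nu_X(N(g))=0$, which is (i). For (ii) it suffices to consider $t\in(0,T)$. Extending $F|_{[0,T]}$ by constants, we may assume that $F$ is Lipschitz. Apply (i) to $g(t,y)=\dist(y,F(t))$ and use Lemma~\ref{lem:transfer}(i).
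\epf

The converse identifies the compact sets on which differentiability can fail at every point.

\begin{theorem}[compact sets of nondifferentiability]\label{thm:B}
For a compact set $E\subset[0,\infty)\times\R^m$ the following are equivalent:
\begin{itemize}
\item[$\mathrm{(i)}$] $E\subset\Sigma(F)$ for some Lipschitz map $F:\R\rightrightarrows\R^{m+1}$ with nonempty compact convex values;
\item[$\mathrm{(ii)}$] the same holds for a map whose values are strictly convex bodies with $C^1$ boundary;
\item[$\mathrm{(iii)}$] $\nu_X(E)=0$ for every semimartingale $X$;
\item[$\mathrm{(iv)}$] $\nu_X(E)=0$ for every continuous martingale $X$ of bounded volatility;
\item[$\mathrm{(v)}$] $E$ is negligible.
\end{itemize}
\end{theorem}

\pf Propositions~\ref{prop:avoid} and~\ref{prop:mart} show that (iii), (iv) and (v) are equivalent. Clearly (ii) implies (i), and (i) implies (v) by Lemma~\ref{lem:transfer}(ii) and Theorem~\ref{thm:curv}. We assume (v) and prove (ii).

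\smallskip
\textit{Step 1: localization.} Let $U\supset E$ be bounded and open, $\delta\in(0,1)$ and $s=\pm1$. We claim that there is a smooth $\psi\in\CC_1$ with
\begin{equation}\label{eq:local}
\begin{gathered}
|\psi|\le\delta(1+|\xi|),\qquad|\nabla_\xi\psi|\le\delta,\qquad|\partial_t\psi|\le2,\\
\partial_t\psi=s\text{ near }E,\qquad\partial_t\psi=0\text{ outside }U.
\end{gathered}
\end{equation}
Fix $\zeta\in C_c^\infty(U)$ with $0\le\zeta\le1$ and $\zeta=1$ near $E$, and take $\varphi$ from Lemma~\ref{lem:width}. We have $D^2_\xi(\zeta\varphi)\ge-C_1\varepsilon\,\mathrm{Id}$, with $C_1$ depending only on $\zeta$. The Hessian of $\sqrt{1+|\xi|^2}$ is uniformly positive on the support of $\zeta$. So $\psi=\zeta\varphi+C_2\,\varepsilon\sqrt{1+|\xi|^2}$ is convex in $\xi$ for some $C_2$ depending only on $\zeta$, and it satisfies \eqref{eq:local} when $\varepsilon$ is small.

\smallskip
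\textit{Step 2: an oscillating function.} Start with $\delta_1=1/2$ and any bounded open $U_1\supset E$. Given $U_n$ and $\delta_n$, let $\psi_n$ satisfy \eqref{eq:local} with these data and $s=(-1)^{n+1}$. Let $U_{n+1}\subset U_n$ be an open neighbourhood of $E$ on which $\partial_t\psi_n=(-1)^{n+1}$. Choose $r_n\in(0,1/n)$, smaller than its predecessors, with $E+r_n\B\subset U_{n+1}$, and put $\delta_{n+1}=2^{-n-1}r_n$.

Let $e_n=1$ for odd $n$ and $e_n=0$ for even $n$. The time derivative of $\psi_1+\dots+\psi_n$ equals $e_n$ on $U_{n+1}$, equals $e_{j-1}+\partial_t\psi_j$ on $U_j\setminus U_{j+1}$ for $j\le n$, and vanishes outside $U_1$. Hence $g=\sum_n\psi_n$ is $3$-Lipschitz in $t$. It is convex, $C^1$ and $1$-Lipschitz in $\xi$, and $|g|\le1+|\xi|$. Since $\sum_{j>n}\delta_j\le2^{-n}r_n$, we have
\begin{equation}\label{eq:osc}
g(t\pm r_n,\xi)-g(t,\xi)=\pm e_nr_n+o(r_n)\qquad\text{for all }(t,\xi)\in E .
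\end{equation}

\smallskip
\textit{Step 3: the set-valued map.} For $y=(\xi,s)\in\R^m\times\R$ put $H(t,y)=g(t,\xi)+|y|^2$. Choose $R\ge2$ with $R>g(t,\xi)+|\xi|^2$ on $E$, and let
\[
F(t):=\{y:H(t,y)\le R\}.
\]
As $H(t,0)\le R-1$, the values are uniformly bounded, strictly convex bodies with $C^1$ boundary, containing $0$. If $y\in F(t)$ and $\lambda=3|t-t'|\le1$, then
\[
H(t',(1-\lambda)y)\le(1-\lambda)(R+\lambda)+\lambda(R-1)\le R .
\]
Thus $F$ is Lipschitz. Let $(t,\xi)\in E$ and $s=(R-g(t,\xi)-|\xi|^2)^{1/2}>0$. Follow the upper boundary above $\xi$ at the times $t+r_n$ with $n$ even, and at the times $t-r_n$ with $n$ odd. By \eqref{eq:osc}, the vectors $(1,0,0)$ and $(-1,0,1/(2s))$ are tangent to $\gph F$ at $(t,\xi,s)$. Their sum is not, since the locally Lipschitz function $H$ has derivative $1$ in that direction. The tangent cone is not convex, so $(t,\xi)\in\Sigma(F)$.
\epf

We can finally describe all the meanings of ``almost everywhere'' for which the Rademacher theorem for moving convex bodies is true.

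\begin{theorem}[converse of the Rademacher theorem]\label{thm:C}
For a finite Borel measure $\mu$ on $[0,\infty)\times\R^m$ the following are equivalent:
\begin{itemize}
\item[$\mathrm{(i)}$] $\Sigma(F)$ is $\mu$-null for every Lipschitz map $F:\R\rightrightarrows\R^{m+1}$ with nonempty compact convex values;
\item[$\mathrm{(ii)}$] $\mu\ll\nu_X$ for some semimartingale $X$;
\item[$\mathrm{(iii)}$] $\mu\ll\nu_X$ for some continuous martingale $X$.
\end{itemize}
\end{theorem}

\pf Clearly (iii) implies (ii), and (ii) implies (i) by Lemma~\ref{lem:transfer}(ii) and Theorem~\ref{thm:A}(i). Assume (i). The probability measure $e^{-t}\nu_X$ depends affinely and continuously on the law of $X$. As this law runs through $\mathcal M_j$, we obtain a compact convex set of probability measures on the one-point compactification of $[0,\infty)\times\R^m$. The Glicksberg--K\"onig--Seever theorem provides a martingale $X^{(j)}$ with law in $\mathcal M_j$ and a Borel set $Z_j\subset[0,\infty)\times\R^m$, null for all these measures, such that $\mu\ll\nu_{X^{(j)}}$ outside $Z_j$.

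Every compact subset of $Z=\bigcap_jZ_j$ satisfies Theorem~\ref{thm:B}(iv). It therefore lies in some $\Sigma(F)$ and is $\mu$-null. So $\mu(Z)=0$. Let $X$ be obtained by choosing at time $0$ the process $X^{(j)}$ with probability $2^{-j}$. Since $\mathbb E|X_t^{(j)}|\le j+\sqrt{jt}$, this is a continuous martingale. If $\nu_X(A)=0$, then $\mu(A\setminus Z_j)=0$ for every $j$, and hence $\mu(A)=0$.
\epf

The first example shows that martingales cannot be replaced by random Lipschitz curves, even among singular measures.

\begin{example}[a measure not seen by Lipschitz curves]\label{ex:riesz}
Let $m=1$ and $c_n(t,\xi)=\cos(4^n\xi+6^nt)$. Let $\mu_t$ be the Riesz product $\prod_{n\ge1}(1+c_n(t,\xi))\,d\xi$, and $\mu=dt\otimes\mu_t$ on $[0,1]\times(0,2\pi)$. Expand the product into exponentials $e^{i(k\xi+\omega t)}$. Those that first appear with the $n$-th factor have $|k|\ge\frac23\,4^n$ and $|\omega|\le\frac65\,6^n$, and their coefficients add up to $2^{n-1}$. Integrating twice in $\xi$, and using $\sum_n2^n6^n/16^n<\infty$, we get a Lipschitz function $V$ with $\partial_\xi^2V=\mu_t-d\xi$. The inf-convolution in $\xi$ of the convex function $\frac12\xi^2+V$ with $K|\xi|$ is some $g\in\CC_1$, and $\mu\le\kappa_g$ when $K$ is large. By Theorem~\ref{thm:curv} and Lemma~\ref{lem:transfer}(ii), $\mu$ satisfies the conditions of Theorem~\ref{thm:C}.

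The bounded functions $c_n-\frac12$ are orthogonal for $\mu_t$ on a period. So $\mu$ is carried by the set $Z$ on which $\frac1N\sum_{n\le N}c_n\to\frac12$. For a Lipschitz function $\gamma$, on the other hand, an integration by parts gives
\[
\Bigl|\int_0^1c_n(t,\gamma(t))\,c_j(t,\gamma(t))\,dt\Bigr|\le C_\gamma(2/3)^n,\qquad j<n .
\]
Along the graph of $\gamma$ the averages thus have mean square $O(1/N)$. They tend to $0$ almost everywhere, first along perfect squares and then, by boundedness, along all $N$. So every Lipschitz curve spends zero time in $Z$, while some continuous martingale spends positive expected time there.
\end{example}

The second example shows that the exceptional event in Theorem~\ref{thm:A} must depend on the map.

\begin{example}[a singular point at every time]
Let $\gamma:[0,1]\to\R^m$ be continuous and not Lipschitz on any set of positive measure. Almost every Brownian path is of this kind (see \cite{GH}). We claim that the graph of $\gamma$ is negligible. Otherwise there are an $L$-Lipschitz $g\in\CC_1$ and a ball $B_r(p)$ contained in $\partial g_t(\gamma(t))$ for all $t$ in a set of positive measure. For $t,t'$ in this set,
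\[
g_t(\gamma(t'))\ge g_t(\gamma(t))+\langle p,\gamma(t')-\gamma(t)\rangle+r|\gamma(t')-\gamma(t)| .
\]
Adding the inequality with $t$ and $t'$ exchanged gives $r|\gamma(t)-\gamma(t')|\le L|t-t'|$, a contradiction. By Theorem~\ref{thm:B}, some Lipschitz map with strictly convex $C^1$ values is nondifferentiable above $\gamma(t)$ for every $t\in[0,1]$. In particular, the conclusion of \cite[Proposition~4.1]{DQ} on whole fibres does not extend to general convex values.
\end{example}

\begin{remark}
(i) Condition (i) of Theorem~\ref{thm:C} is invariant under time reversal. Hence, for any semimartingale $X$, the occupation measure of $(X_{T-t})_{0\le t\le T}$ is absolutely continuous with respect to that of a continuous martingale, whether or not the reversed process is a semimartingale.

\smallskip\noindent
(ii) Theorem~\ref{thm:curv} holds for every $d$. For $f=\sqrt{1+|\xi|^2}$ the measure $\kappa_f$ is equivalent to the Lebesgue measure. Together with Lemma~\ref{lem:transfer}(ii), this shows that differentiability in \cite[Theorem~5.5]{DQ} needs neither isotropy nor strict convexity, which settles the question in \cite[Remark~5.6]{DQ}. This special case also follows from the classical Rademacher theorem applied to the functions $g^K$.

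\smallskip\noindent
(iii) The converse has been proved only for $d=1$. For $d\ge2$ we do not know whether a measure that annihilates all singular sets must vanish on the sets that are null for all curvature measures.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ACP} G. Alberti, M. Cs\"ornyei and D. Preiss, Differentiability of Lipschitz functions, structure of null sets, and other problems, in \textit{Proceedings of the International Congress of Mathematicians}, Vol.~III, 2010, 1379--1394.

\bibitem{AM} G. Alberti and A. Marchese, On the differentiability of Lipschitz functions with respect to measures in the Euclidean space, \textit{Geom. Funct. Anal.} 26 (2016), 1--66.

\bibitem{BF} T. Bonnesen and W. Fenchel, \textit{Theorie der konvexen K\"orper}, Springer, 1934.

\bibitem{CG} L. Caffarelli and C. Guti\'errez, Real analysis related to the Monge--Amp\`ere equation, \textit{Trans. Amer. Math. Soc.} 348 (1996), 1075--1092.

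\bibitem{DQ} A. Daniilidis and M. Quincampoix, Extending Rademacher theorem to set-valued maps, arXiv:2212.06690 (2022).

\bibitem{D} J. M. Danskin, \textit{The Theory of Max-Min}, Springer, 1967.

\bibitem{DR} G. De Philippis and F. Rindler, On the structure of $\mathcal A$-free measures and applications, \textit{Ann. of Math.} 184 (2016), 1017--1039.

\bibitem{ELR} G. Ewald, D. G. Larman and C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, \textit{Mathematika} 17 (1970), 1--20.

\bibitem{F} A. Figalli, \textit{The Monge--Amp\`ere Equation and Its Applications}, European Mathematical Society, 2017.

\bibitem{GH} D. Geman and J. Horowitz, Occupation densities, \textit{Ann. Probab.} 8 (1980), 1--67.

\bibitem{G} N. F. Grinberg, Semimartingale decomposition of convex functions of continuous semimartingales by Brownian perturbation, arXiv:0907.0382 (2009).

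\bibitem{Ke} H. G. Kellerer, Markov-Komposition und eine Anwendung auf Martingale, \textit{Math. Ann.} 198 (1972), 99--122.

\bibitem{K} N. V. Krylov, Sequences of convex functions and estimates of the maximum of the solution of a parabolic equation, \textit{Siberian Math. J.} 17 (1976), 226--236.

\bibitem{L} G. Lowther, Nondifferentiable functions of one-dimensional semimartingales, \textit{Ann. Probab.} 38 (2010), 76--101.

\bibitem{P} P. Protter, \textit{Stochastic Integration and Differential Equations}, 2nd ed., Springer, 2004.

\bibitem{R} R. T. Rockafellar, Proto-differentiability of set-valued mappings and its applications in optimization, \textit{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 6 (1989), 449--482.

\bibitem{Ru} W. Rudin, \textit{Function Theory in the Unit Ball of $\mathbb C^n$}, Springer, 1980.

\bibitem{Z} Z. Zahorski, Sur l'ensemble des points de non-d\'erivabilit\'e d'une fonction continue, \textit{Bull. Soc. Math. France} 74 (1946), 147--178.

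\end{thebibliography}

\end{document}
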